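# WHAT A DEFECT COSTS: THE EXACT HORIZON OF A LINEAR RECURRENCE, AND THE WORDS THAT ATTAIN IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An isometric recurrence that satisfies the relators of a finite group to within $\varepsilon$ is known to track the group for $\Omega(1/\varepsilon)$ tokens, with a constant obtained by counting relator insertions and deletions. We determine the best possible guarantee up to a bounded number of tokens, and we remove the isometry assumption. For small defects the horizon is $\varphi/\kappa+O(1)$, where $\varphi$ is an explicit function of the tolerated state error and $\kappa$ is computed by linear programming on the Cayley graph. The guarantee is uniform in the width, allows each identity its own tolerance, and is attained on a periodic word whose period is at most the order of the group. We then classify inputs when some identities hold exactly. A periodic word has horizon $\Theta(\varepsilon^{-k})$, where $k$, when finite, is its depth in the kernel of the cover that those identities present. Every positive integer occurs as $k$, already for orthogonal models. Random words have horizon of order $\varepsilon^{-1}$, of order $\varepsilon^{-2}$, or infinite, and two rank computations decide which.

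## 1 INTRODUCTION

Take an orthogonal recurrence for $D_4=\langle r,s\mid r^4,s^2,(rs)^2\rangle$, of any width, whose three relators hold to a small $\varepsilon$ in operator norm. How many tokens does it take to turn the state through an angle $\varphi$ away from where it should be? In the worst case it takes $8\varphi/(5\varepsilon)$, up to an additive constant. No model and no word is faster, and a model of width 16 is that fast on $(r^3s)^n$, a word that repeats none of the relators. The fraction $5/8$ comes from a cycle of eight edges in the Cayley graph that has five relator loops on each side.

Anonymous (2026) identified relator defects as the source of error in such models. Their accumulation bound (Proposition 1 there) says that an isometric recurrence with readout $W$ and margin $\mu$ is correct on all words of length

$$T<\frac{\mu}{2\|W\|\,c_G\,\varepsilon\,\|h_0\|}.\tag{1}$$

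Here $c_G$ is the largest number of relator moves needed to restore a normal form after one token. The bound is one-sided, requires isometries, and charges every move at the worst defect. The same paper shows that identities imposed on a model present a cover $\widehat G$ of the target group $G$, and finds experimentally that words of infinite order in $\widehat G$ fail first. We replace (1) by a two-sided estimate and determine what governs the time at which a given input fails.

**Contributions.** (i) **The exact horizon** (§3). Theorem 1 gives the optimal form of (1) to within $O(1)$ tokens, for isometric and for general linear recurrences. As $\varepsilon\to0$ it lengthens the guarantee on the Klein four-group at least $6\sqrt2$-fold, and on cyclic groups by an unbounded factor. (ii) **Periodic words** (§4). Theorem 2 gives the exponent of the horizon of each periodic word. Infinite order in $\widehat G$ does not determine it. (iii) **Random words** (§5). Theorem 3 gives the order of the horizon for every set of imposed identities and every token distribution of full support.

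**Scope.** The results concern input-switched linear recurrences with defects measured in operator norm, as in (1). Horizons are worst cases over all models with the given defects, except in Proposition 1, which treats one model at a time. We report no experiments.

## 2 SETUP AND INSTRUMENTS

**Task and identities.** Let $\Sigma$ be a finite alphabet, $F$ the free group on $\Sigma$, and $\pi:F\to G$ a surjection onto a nontrivial finite group. Input words lie in $\Sigma^*$. The *relators* form a finite set $\mathcal R$ that normally generates $\ker\pi$. We fix a finite list of *identities* $\mathcal W$ with $\mathcal R\subseteq\mathcal W\subseteq\ker\pi$. We also fix a normal form $n(g)\in\Sigma^*$ for each $g\in G$, with $n(e)$ empty.

**Models.** Fix $\Lambda>1$. A *model* consists of a Euclidean space of any finite dimension, a unit vector $h_0$, and invertible operators $A_x$ with $\|A_x^{\pm1}\|\le\Lambda$. A word $u=x_1\cdots x_T$ acts as $A_u=A_{x_T}\cdots A_{x_1}$, and this extends to $F$. The class *lin* contains all models, and the class *iso* those with orthogonal $A_x$. Define

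$$d_w=\max_{g\in G}\big\|A_{n(g)}^{-1}(A_w-I)A_{n(g)}\big\|,\qquad P_u=A_{n(\pi u)}^{-1}A_u,\qquad \operatorname{err}(u)=\|P_uh_0-h_0\|.$$

For isometries these give the usual defect $\|A_w-I\|$ and the usual state error $\|A_uh_0-A_{n(\pi u)}h_0\|$. In general they agree with the usual quantities up to factors that depend only on $\Lambda$ and the normal forms.

**Horizons.** Given tolerances $\tau=(\tau_w)_{w\in\mathcal W}$ with $\tau_w\ge0$, a model is *admissible* if $d_w\le\tau_w$ for all $w$. Fix a radius $\delta\in(0,1]$. The *horizon* $L(\tau)$ of a class is the least length of a word $u$ such that $\operatorname{err}(u)\ge\delta$ in some admissible model of that class. The two classes are treated together through a size function $\nu$ and a threshold $\varphi$:

$$\begin{aligned}\text{iso:}&\quad \nu(U)=2\arcsin\tfrac12\|U-I\|, &&\varphi=2\arcsin\tfrac\delta2;\\ \text{lin:}&\quad \nu(U)=\log(1+\|U-I\|), &&\varphi=\log(1+\delta).\end{aligned}$$

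In both classes $\operatorname{err}(u)\ge\delta$ implies $\nu(P_u)\ge\varphi$.

**The filling cost.** The Cayley graph has edge set $E=G\times\Sigma$, with $(g,x)$ running from $g$ to $gx$. Let $z(g,v)\in\mathbb R^E$ count, with signs, the edges crossed when $v\in F$ is read from $g$. Let $Z\subseteq\mathbb R^E$ be the space of *flows*, the vectors whose inflow equals their outflow at every vertex. The loops $z(g,w)$ with $w\in\mathcal R$ span $Z$ (Appendix A). For $z\in Z$ put

$$\operatorname{Fill}(z)=\min\Big\{\sum_{g\in G,\,w\in\mathcal W}\tau_w|c_{g,w}|\;:\;z=\sum_{g,w}c_{g,w}\,z(g,w),\ c_{g,w}\in\mathbb R\Big\},$$

and define

$$\kappa=\kappa(\tau)=\max_\gamma\frac{\operatorname{Fill}(\gamma)}{|\gamma|}.\tag{2}$$

The maximum is over simple directed cycles $\gamma$, identified with their flows. Each has length $|\gamma|\le|G|$.

**Constants.** Constants $c,C,\varepsilon_0>0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $\pi$, $\mathcal R$, $\mathcal W$, the normal forms and $\Lambda$. In Theorems 2 and 3 they may also depend on $\delta$ and on the periodic word or token distribution. They never depend on the tolerances, the width or the length.

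## 3 THE EXACT HORIZON

**Theorem 1** (exact horizon; proof in Appendix A). *There are $\varepsilon_0$ and $C$ such that the following hold in either class, for every $\delta\in(0,1]$, whenever $\tau_w\le\varepsilon_0$ for all $w\in\mathcal R$.*

*(a) Every admissible model and every word $u$ satisfy*
$$\nu(P_u)\le(1+C\kappa)\,\kappa\,|u|+C\kappa .$$
*In particular, if $\kappa=0$ then every admissible model is an exact representation of $G$, in the sense that $A_u$ depends only on $\pi(u)$.*

*(b) If $\kappa>0$, then*
$$\Big|\,L(\tau)-\frac{\varphi}{\kappa(\tau)}\,\Big|\le C .$$
*The upper bound on $L(\tau)$ is attained on a power of a word of length at most $|G|$. The model has operators in $SO(2|G|)$ in the class iso, and width $|G|$ in the class lin.*

Three effects separate $\kappa$ from $c_G\varepsilon$. An expensive step matters only if a cycle can repeat it, which gives the cycle mean in (2). Operators near the identity commute to second order, so rearranging relators is free to first order. Finally, logarithms can be divided, so fractional fillings are allowed. Nothing further can be gained, because a solution of the dual linear program is itself a model.

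Let $\kappa_G$ be the value of (2) for $\mathcal W=\mathcal R$ and unit tolerances. It is a positive rational number.

**Corollary 1** (linear readouts; proof in Appendix B). *Consider isometric models whose relator defects are at most $\varepsilon\le\varepsilon_0$, with logits $Wh+b$. If every normal form is read with margin at least $\mu>0$, then every word of length*

$$T<\frac{\mu}{\sqrt2\,\|W\|\,\kappa_G\,\varepsilon}-C\tag{3}$$

*is read correctly. More precisely, among all such models and readouts that are correct on the open $\delta$-balls around the normal-form states, with $\delta\le\frac12$, the earliest failure occurs at length $(\delta+O(\delta^3))/(\kappa_G\varepsilon)+O(1)$.*

**Table 1:** The optimal constant for the four main presentations of Anonymous (2026), computed in Appendix B. In $\mathbb Z_6$ the token $b$ stands for $a^{-1}$.

| $G$ | relators | $\kappa_G$ | an extremal input |
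|---|---|---|---|
| $\mathbb Z_6$ | $a^6,\ ab$ | $7/6$ | $b^n$ |
| $K_4$ | $a^2,\ b^2,\ (ab)^2$ | $1/2$ | $a^n$ |
| $S_3$ | $r^3,\ s^2,\ (rs)^2$ | $1/2$ | $s^n$ |
| $D_4$ | $r^4,\ s^2,\ (rs)^2$ | $5/8$ | $(r^3s)^n$ |

On $K_4$ with shortest normal forms $c_G\ge3$, so the leading term of (3) is at least $6\sqrt2$ times (1). On $\langle a\mid a^m\rangle$ we have $\kappa_G=1/m$ and $c_G\ge1$, so the factor is at least $\sqrt2\,m$.

For a single isometric model, the worst word can be found from a finite list, and no smallness assumption is needed.

**Proposition 1** (one model; proof in Appendix B). *For an isometric model let $\lambda=\max_v\nu(A_v)/|v|$, over the words $v$ that label simple directed cycles. If $\lambda=0$ the model is exact. Otherwise the shortest word with $\|A_u-A_{n(\pi u)}\|\ge\delta$ has length between $\varphi/\lambda-C$ and $\varphi/\lambda+|G|$. A power of a maximising $v$ meets the upper bound.*

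## 4 WHICH WORDS BREAK IT, AND WHEN?

Now let a finite set $\mathcal I\subseteq\ker\pi$ be imposed exactly, as an architecture would impose it. For the rest of the main text $\mathcal W=\mathcal R\cup\mathcal I$, with tolerance $0$ on $\mathcal I$ and $\varepsilon>0$ on $\mathcal R\setminus\mathcal I$. Put

$$\widehat G=\langle\Sigma\mid\mathcal I\rangle,\qquad N=\ker(\widehat G\to G).$$

**Corollary 2** (when identities force exactness; proof in Appendix C). *For $\varepsilon\le\varepsilon_0$, the horizon is infinite if and only if $N$ has finite abelianisation.*

The cover can be infinite in this case. On $K_4$, the identities $a^4,b^4,(ab)^4$ present a hyperbolic triangle group, which has elements of infinite order. Each of their loops is twice a relator loop, so $\kappa=0$ and no word breaks a model with small defect.

To treat an individual input, let $J$ be the ideal of the group algebra $\mathbb R[N]$ spanned by the elements $f-1$, $f\in N$. For a nonempty word $u$, let $m$ be the order of $\pi(u)$, so that $w=u^m$ represents an element of $N$. The *depth* of $u$ is

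$$k(u)=\sup\{k: w-1\in J^k\}\in\{1,2,\dots,\infty\}.$$

Equivalently, $k(u)\ge k$ when some positive power of $w$ lies in the $k$th term of the lower central series of $N$ (Jennings, 1955). We use only the first description. Define $L(\varepsilon;u)$ as we defined $L(\tau)$, allowing only prefixes of $uuu\cdots$ as inputs.

**Theorem 2** (periodic words; proof in Appendix C). *Let $k=k(u)$ and let $\varepsilon\to0$.*

*(a) If $k=1$, then $\operatorname{Fill}(z(e,w))$ is a positive multiple of $\varepsilon$, and in either class*
$$L(\varepsilon;u)=\frac{\varphi\,|w|}{\operatorname{Fill}(z(e,w))}+O(1).$$

*(b) If $k<\infty$, then $L(\varepsilon;u)=\Theta(\varepsilon^{-k})$ in the class lin. In the class iso the lower bound always holds, and the upper bound holds if $N$ is free.*

*(c) If $k=\infty$, then $L(\varepsilon;u)$ grows faster than every power of $1/\varepsilon$. Moreover, for each width $H$ there is $\varepsilon_H>0$ such that, for $\varepsilon\le\varepsilon_H$, no admissible model of width $H$ ever reaches error $\delta$ on $uuu\cdots$.*

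**Every exponent occurs.** Generate $S_4$ by the adjacent transpositions $a,b,c$ and impose $a^2=b^2=c^2=e$. Put $v=(ab)^3$, $u_1=(bc)^3$ and $u_{k+1}=vu_kv^{-1}u_k^{-1}$, writing inverses as reversed words. All the $u_k$ have infinite order in $\widehat G$. Yet $u_k$ has depth $k$ and $N$ is free (Appendix C), so its horizon is $\Theta(\varepsilon^{-k})$ in both classes.

**Depth and order.** In each infinite cover studied by Anonymous (2026), $N$ is $\mathbb Z$ or $\mathbb Z\times\mathbb Z_2$. There, elements of infinite order have depth $1$ and all others have depth $\infty$. Order and depth therefore classify the words of those experiments in the same way.

## 5 DRIFT VERSUS DIFFUSION

Let tokens be drawn independently from a distribution $p\in\mathbb R^\Sigma$ of full support. Let $L(\varepsilon;p)$ be the least $T$ such that some admissible model reaches error $\delta$ within $T$ tokens with probability at least $\frac12$.

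The *mean flow* is $z_p(g,x)=p_x/|G|$, and we write $\operatorname{Fill}(z_p)=\kappa_p\varepsilon$. Call $p$ *balanced* if it lies in the real span of the signed letter-count vectors of the words in $\mathcal I$.

**Theorem 3** (random words; proof in Appendix D). *In either class, exactly one of the following holds as $\varepsilon\to0$.*

*(a) The distribution $p$ is not balanced. Then $\kappa_p>0$ and $L(\varepsilon;p)=\varphi/(\kappa_p\varepsilon)+O(\varepsilon^{-1/2})$.*

*(b) The distribution $p$ is balanced and $N$ has infinite abelianisation. Then $L(\varepsilon;p)=\Theta(\varepsilon^{-2})$.*

*(c) The group $N$ has finite abelianisation. Then $L(\varepsilon;p)=\infty$.*

With no imposed identities case (a) always applies, so random inputs improve the guarantee by at most a constant factor. Anonymous (2026, Appendix E) suggest a quadratic law heuristically for two covers. For their $K_4$ list $a^4,a^2b^2,ab^2a$, every $p$ is balanced. For their $\mathbb Z_6$ list $a^3b^3,ba$, only the uniform $p$ is. Their Table 7 shows the same pattern: biasing the tokens leaves the $K_4$ median censored at 20,000 and lowers the $\mathbb Z_6$ median to 769. This agreement is only qualitative, since those trained models also have blocks with large defect.

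## 6 RELATED WORK

**State tracking and horizons.** The closest result is Proposition 1 of Anonymous (2026), from which we take the setting, the normal forms and the cover $\widehat G$. Their Proposition 2 certifies one isometric model on one periodic word from its spectrum. Shikder et al. (2026) prove correctness up to length $\delta/\varepsilon$ for transitions of norm at most one that lie within $\varepsilon$ of a given exact finite model. That requires an exact model to compare with, and it uses the distance to that model where we use only defects. Chung et al. (2026) show that exact affine trackers cannot contract error along state-separating directions, and estimate a crossing time from an assumed mean drift. None of these results determines the optimal horizon for given defects. Rochau (2027) characterises the finite groups that stacks of linear layers can decide at all lengths, which is a question of expressivity.

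**Fillings and rigidity.** The ingredients of our proofs are classical. The filling cost is a weighted form of Gersten's $\ell^1$ filling norm; see Sikorav (2005). Cycle means go back at least to Karp (1978), and the edge operators of Appendix A are images of Reidemeister–Schreier generators. Deducing rigidity from vanishing first cohomology by linearising is due to Weil (1964), and our absorption of the quadratic error follows the idea of Thurston (1974). Corollary 2 is an instance of that principle, and what Theorem 1 adds to it is the exact rate when rigidity fails. Kazhdan (1982) and Burger et al. (2013) study stability and rigidity in operator norm. Theorem 2 uses the expansion of Magnus (1935), and Theorem 3 uses the martingale decomposition of Gordin (1969).

**Coherent errors in quantum circuits.** Gate set tomography repeats short words to amplify small gate errors (Nielsen et al., 2021). Blume-Kohout et al. (2017) point out that periodic sequences reveal an error $\theta$ at length $1/\theta$, where randomised ones need $1/\theta^2$. The shrinking of nested commutators of near-identity operators underlies the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006). Theorems 2 and 3 say when each of these scalings is the true one under a given list of identities, with bounds in both directions.

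## 7 LIMITATIONS AND CONCLUSION

We have not optimised $\varepsilon_0$ or $C$, and for moderate defects (1) may still be the better bound. Some smallness is necessary: a finite cover of $G$ has $\kappa=0$ and has representations that do not factor through $G$. An isometric model with large defect on an invariant block is covered only by applying the results to the orthogonal complement and adding twice the norm of the block's component of $h_0$ to the error. LSTMs are not covered. We leave open the isometric exponent at finite depth $k\ge2$ when $N$ is not free, and the leading constants in Theorem 2(b) and Theorem 3(b).

For small defects, a linear program on the Cayley graph fixes the worst-case horizon to within a bounded number of tokens, and its dual supplies the model that attains it. The time scale of a periodic input is set by its depth in the kernel of the cover, and that of a random input by its mean flow.

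## REFERENCES

Anonymous. What the loss never asks for: Which group a recurrent network represents, and which words break it. Submitted to ICLR 2027, 2026.

M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

R. Blume-Kohout, J. K. Gamble, E. Nielsen, K. Rudinger, J. Mizrahi, K. Fortier, and P. Maunz. Demonstration of qubit operations below a rigorous fault tolerance threshold with gate set tomography. *Nature Communications*, 8, 2017.

M. Burger, N. Ozawa, and A. Thom. On Ulam stability. *Israel Journal of Mathematics*, 193, 2013.

J. Chung, H. Choi, and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

C. M. Dawson and M. A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Information and Computation*, 6, 2006.

M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

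P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

S. A. Jennings. The group ring of a class of infinite nilpotent groups. *Canadian Journal of Mathematics*, 7, 1955.

R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23, 1978.

D. Kazhdan. On $\varepsilon$-representations. *Israel Journal of Mathematics*, 43, 1982.

W. Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. *Mathematische Annalen*, 111, 1935.

E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout. Gate set tomography. *Quantum*, 5, 2021.

D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2027.

A. N. Shikder, R. Dey, J. Mináč, and L. E. Muller. Symmetry in time: A representation theory of linear recurrent memory. arXiv:2611.17162, 2026.

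J.-C. Sikorav. Bounds on primitives of differential forms and cofilling inequalities. arXiv:math/0501089, 2005.

W. P. Thurston. A generalization of the Reeb stability theorem. *Topology*, 13, 1974.

A. Weil. Remarks on the cohomology of groups. *Annals of Mathematics*, 80, 1964.

## A PROOF OF THEOREM 1

**The size function.** In both classes

$$\nu(UU')\le\nu(U)+\nu(U'),\qquad \nu(U)\le\|U-I\|+C\|U-I\|^2.$$

In the class iso, $\nu(U)$ is the largest angle through which $U$ moves a unit vector, so the first inequality is the triangle inequality on the sphere. It is also the largest absolute argument of an eigenvalue of $U$. In the class lin the first inequality follows from $1+\|UU'-I\|\le(1+\|U-I\|)(1+\|U'-I\|)$.

**Flows.** We use three facts.

(F1) *The relator loops span $Z$.* The graph is connected, so $Z$ is spanned by the vectors $z(e,v)$ with $v\in\ker\pi$. Each such $v$ is a product of elements $fw^{\pm1}f^{-1}$ with $w\in\mathcal R$, and $z(e,fw^{\pm1}f^{-1})=\pm z(\pi f,w)$. Hence $\operatorname{Fill}$ is a seminorm on $Z$, and $\kappa\le C\max_{w\in\mathcal R}\tau_w$.

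(F2) *The simple directed cycles span $Z$.* The all-ones vector is a flow, so every flow is a difference of nonnegative flows. A nonnegative flow is a nonnegative combination of simple directed cycles. Expanding in a fixed basis of such cycles gives $\operatorname{Fill}(z)\le C\kappa\|z\|_1$.

(F3) *Some optimal filling of $z$ has $\sum|c_{g,w}|\le C\|z\|_1$, whatever $\tau$ is.* The linear program has a basic optimal solution, which is supported on a linearly independent set of loops. There are finitely many such sets.

**Edge operators.** For an edge $\alpha=(g,x)$ put

$$s_\alpha=n(g)\,x\,n(gx)^{-1}\in\ker\pi,\qquad B_\alpha=A_{s_\alpha}=A_{n(gx)}^{-1}A_xA_{n(g)},\qquad z_\alpha=z(e,s_\alpha)\in Z.$$

For a path $q$, let $B_q$ be the product of its edge operators, with later edges on the left and with $B_\alpha^{-1}$ for an edge crossed backwards. If $q$ reads $v\in F$ from $g$, the product telescopes:

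$$B_q=A_{n(g\pi(v))}^{-1}A_vA_{n(g)}.\tag{4}$$

In particular $P_u$ is the product along the path that reads $u$ from $e$.

**Lemma 1** (linearisation). *If $\varepsilon_0$ is small enough, every admissible model has $B_\alpha=\exp X_\alpha$ with $\|X_\alpha\|\le C\kappa$. The $X_\alpha$ are skew-symmetric in the class iso. Writing $X(z)=\sum_\alpha z(\alpha)X_\alpha$, we have*
$$\|X(z)\|\le\operatorname{Fill}(z)+C\kappa^2\|z\|_1\qquad(z\in Z).$$

*Proof.* Write each $s_\alpha$, once and for all, as a product of conjugates of relators and their inverses. Since $\|A_w-I\|\le\varepsilon_0$ on $\mathcal R$ and $\|A_x^{\pm1}\|\le\Lambda$, we get $\|B_\alpha-I\|\le C\varepsilon_0$. Let $X_\alpha$ be the logarithm given by the power series; it is skew-symmetric when $B_\alpha$ is orthogonal. Then $\eta:=\max_\alpha\|X_\alpha\|\le C\varepsilon_0$.

Expanding the exponentials shows that a path $q$ of length $\ell$ with signed edge count $z$ satisfies

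$$\|B_q-I-X(z)\|\le \exp(\ell\eta)-1-\ell\eta\le C_\ell\,\eta^2.\tag{5}$$

By (4) and (5), $\|X(z(g,w))\|\le\tau_w+C\eta^2$ for all $g\in G$ and $w\in\mathcal W$. Summing over the filling in (F3) gives

$$\|X(z)\|\le\operatorname{Fill}(z)+C\eta^2\|z\|_1.\tag{6}$$

By (4), the closed path that reads $s_\alpha$ from $e$ has product $B_\alpha$. Applying (5) to this path and to the single edge $\alpha$ gives $\|X_\alpha-X(z_\alpha)\|\le C\eta^2$. With (6) and (F2), this yields $\eta\le C\kappa+C\eta^2$. For small $\varepsilon_0$ the last term is at most $\eta/2$. Hence $\eta\le 2C\kappa$, and (6) gives the claim. □

**Lemma 2** (erasing cycles). *In any model, and for any $u\in\Sigma^*$,*
$$P_u=B_q\,U_j\cdots U_1,\qquad U_i=B_{q_i}^{-1}B_{\gamma_i}B_{q_i}.$$
*Here $q$ is a simple directed path from $e$ to $\pi(u)$, each $q_i$ is a simple directed path from $e$, each $\gamma_i$ is a simple directed cycle based at the end of $q_i$, and $\sum_i|\gamma_i|\le|u|$.*

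*Proof.* We use induction on $|u|$, maintaining $|q|+\sum_i|\gamma_i|=|u|$. Let $\alpha$ be the next edge. If $q\alpha$ is simple, it is the new $q$. Otherwise $q\alpha=q'\gamma$ for a simple path $q'$ and a simple cycle $\gamma$, and $B_\alpha B_q=B_\gamma B_{q'}=B_{q'}(B_{q'}^{-1}B_\gamma B_{q'})$. □

For $\theta\in\mathbb R^E$ write $\theta(z)=\sum_\alpha\theta_\alpha z(\alpha)$, and write $\theta(u)=\theta(z(e,u))$ for a word $u$.

**Lemma 3** (dual solutions are models). *Let $\varepsilon_0$ be small and $z\in Z$. There is $\theta\in\mathbb R^E$ with*
$$\theta(z)=\operatorname{Fill}(z),\qquad|\theta(z')|\le\operatorname{Fill}(z')\ \text{ for all }z'\in Z,\qquad|\theta_\alpha|\le C\kappa,$$
*for which the following admissible models exist:*

- *an isometric model on $\mathbb C^G$ with $P_uh_0=\exp(i\theta(u))\,h_0$;*
- *a model on $\mathbb R^G$ with $P_uh_0=\exp(\beta\theta(u))\,h_0$, where $1-C\kappa\le\beta\le1$.*

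*In both, the normal-form states are the standard basis vectors $\mathbf 1_g$.*

*Proof.* Linear programming duality gives $\theta'\in\mathbb R^E$ with $\theta'(z)=\operatorname{Fill}(z)$ and $|\theta'(z(g,w))|\le\tau_w$ for all $g,w$. The constraints imply $|\theta'|\le\operatorname{Fill}$ on $Z$. Put $\theta_\alpha=\theta'(z_\alpha)$, so that $|\theta_\alpha|\le C\kappa$ by (F2). Explicitly,
$$\theta_{(g,x)}=\theta'_{(g,x)}+\theta'(n(g))-\theta'(n(gx)).$$
Hence $\theta=\theta'$ on $Z$, and $\theta(n(g))=0$ for every $g$.

On $\mathbb C^G$ set $h_0=\mathbf 1_e$ and $A_x\mathbf 1_g=\exp(i\theta_{(g,x)})\mathbf 1_{gx}$. These operators are unitary, so as real operators they lie in $SO(2|G|)$. We have $A_uh_0=\exp(i\theta(u))\mathbf 1_{\pi(u)}$, which gives the normal-form states and the formula for $P_uh_0$. For $w\in\mathcal W$, the operator $A_w$ is diagonal with entries $\exp(it)$, where $t=\theta(z(g,w))$. Thus $d_w\le\tau_w$.

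All these numbers $t$ also satisfy $|t|\le C_1\kappa$ for some constant $C_1$. Put $\beta=\exp(-C_1\kappa)$, and on $\mathbb R^G$ set $A_x\mathbf 1_g=\exp(\beta\theta_{(g,x)})\mathbf 1_{gx}$. Then $\|A_x^{\pm1}\|\le\exp(C\kappa)\le\Lambda$. Conjugation by $A_{n(g)}$ only permutes the diagonal entries of $A_w$, and $|\exp(\beta t)-1|\le\beta|t|\exp|t|\le\tau_w$. So this model is admissible too. □

**Theorem 1.**

*Proof.* (a) Each $U_i$ in Lemma 2 is the product along a path of length at most $3|G|$ whose signed edge count is $\gamma_i$. By (5) and Lemma 1,
$$\nu(U_i)\le\operatorname{Fill}(\gamma_i)+C\kappa^2\le|\gamma_i|(\kappa+C\kappa^2),\qquad\nu(B_q)\le C\kappa.$$
Subadditivity of $\nu$ gives (a).

(b) If $\operatorname{err}(u)\ge\delta$, then (a) gives $|u|\ge(\varphi/\kappa-C)/(1+C\kappa)\ge\varphi/\kappa-C'$, since $\varphi<2$.

For the converse let $\gamma$ attain (2). Left translation by $G$ preserves $\operatorname{Fill}$, so we may assume that $\gamma$ starts at $e$. Let $v$ be its label, and apply Lemma 3 with $z=\gamma$. Then $\theta(v^j)=j|v|\kappa$.

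In the isometric model take the least $j$ with $j|v|\kappa\ge\varphi$. The phase is then at most $\varphi+|G|\kappa$, which is less than a half-turn for small $\varepsilon_0$. So $\operatorname{err}(v^j)\ge\delta$ and $|v^j|\le\varphi/\kappa+|G|$.

In the real model take the least $j$ with $\beta j|v|\kappa\ge\varphi$. Then $\operatorname{err}(v^j)\ge\exp(\varphi)-1=\delta$ and $|v^j|\le\varphi/(\beta\kappa)+|G|\le\varphi/\kappa+C$. □

## B READOUTS, SINGLE MODELS AND THE FOUR GROUPS

**Corollary 1.**

*Proof.* A read is correct when its margin is positive. Two rows of $W$ differ by a vector of norm at most $\sqrt2\|W\|$. The readout is therefore correct on open balls of radius $\delta=\mu/(\sqrt2\|W\|)$ around the normal-form states. These balls are disjoint and have unit vectors as centres, so $\delta\le1$. Theorem 1 and $\varphi\ge\delta$ give (3), and also the lower bound in the second claim.

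For the upper bound take the extremal isometric model of Theorem 1. Let $\psi$ be the acute angle with $\sin\psi=\delta/\sqrt{1-\delta^2}$, so that $\psi=\delta+O(\delta^3)$. For $h\in\mathbb C^G$ use the logits
$$\ell_e(h)=\operatorname{Re}h(e)-\cot\psi\,\operatorname{Im}h(e),\qquad\ell_g(h)=\operatorname{Re}h(g)\quad(g\ne e).$$
Each $\mathbf 1_g$ has margin $1$, and any two rows differ by a vector of norm at most $(1+\sin^{-2}\psi)^{1/2}=1/\delta$. So the readout is correct on the open $\delta$-balls. At the state $\exp(it)\mathbf 1_e$ the margin is $\sin(\psi-t)/\sin\psi$. The first power of $v$ whose phase reaches $\psi$ therefore fails, and its length is at most $\psi/(\kappa_G\varepsilon)+|G|$. □

**Proposition 1.**

*Proof.* By (4), each $U_i$ in Lemma 2 is orthogonally conjugate to the operator of the label of $\gamma_i$. Hence $\nu(P_u)\le\lambda|u|+\nu(B_q)$. If $\pi(u)=e$, then $q$ is empty and $\nu(A_u)\le\lambda|u|$.

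In general let $y$ be the label of $q$, and put $g=\pi(y)$ and $y'=n(g^{-1})$. Then $B_q=A_{n(g)y'}^{-1}A_{yy'}$. Both words on the right have bounded length and spell $e$, so $\nu(B_q)\le C\lambda$. This proves the lower bound and the case $\lambda=0$.

For a maximising $v$ put $j=\lceil\varphi/\nu(A_v)\rceil$. Either $j=1$, or $j\nu(A_v)<2\varphi$, which is less than a half-turn. In both cases the eigenvalue of $A_v$ with largest argument shows that $\nu(A_v^j)\ge\varphi$. Finally $j|v|\le\varphi/\lambda+|G|$. □

**Table 1: the cyclic group.** For $\mathbb Z_6$ the simple cycles are labelled $a^6$, $b^6$ and $ab$, up to rotation. The $a^6$ loop and the six $ab$ loops are linearly independent. The $b^6$ loop is the sum of the six minus the $a^6$ loop. The three ratios in (2) are thus $1/6$, $7/6$ and $1/2$.

**Table 1: the dihedral groups.** The other three presentations are $\langle r,s\mid r^m,s^2,(rs)^2\rangle$ with $m=2,3,4$. The distinct relator loops are two $r$-cycles, $m$ bigons and $m$ quadrilaterals. Since $\dim Z=2m+1$, they satisfy exactly one linear relation: the $r$-cycles and bigons together have the same sum as the quadrilaterals. Each relator loop therefore has filling cost $1$.

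Give the vertices $r^i$ and $r^is$ the position $i$. The token $r$ moves forwards on the first $r$-cycle and backwards on the second, and $s$ switches between them at the same position. In a simple cycle other than $r^m$ or $s^2$, take a longest run $r^k$. The next run moves back by $k'$ positions, with $1\le k'\le k$, and then switches onto a vertex of the first run. Simplicity forces $k'=k$. So the cycle is $(r^ks)^2$ with $1\le k<m$.

This cycle is a sum of $k$ quadrilaterals minus $k-1$ bigons. Adding $t$ times the relation gives the cost $(2k-1)|1-t|+(2m+3-2k)|t|$. Hence
$$\kappa_G=\max\Big\{\frac12,\ \max_{1\le k<m}\frac{\min(2k-1,\,2m+3-2k)}{2k+2}\Big\},$$
which is $\frac12,\frac12,\frac58$ for $m=2,3,4$.

**The bound $c_G\ge3$ on $K_4$.** The flow $z(e,ab)-z(e,ba)$ is one quadrilateral minus one $a^2$ loop and one $b^2$ loop. Its fillings cost $3|1-t|+3|t|\ge3$. A relator move changes the edge count by one relator loop, so $ab$ and $ba$ are at least three moves apart. With shortest normal forms, one of them is a normal form and the other is a normal form followed by one token.

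## C PROOFS FOR PERIODIC WORDS

**Homology.** Attach a 2-cell to the Cayley graph along each word of $\mathcal I$ at each vertex. The result is the covering of the presentation complex of $\widehat G$ whose fundamental group is $N$. So $N$ is finitely generated, by the images of the $s_\alpha$, and

$$Z/Z_{\mathcal I}\;\cong\;N^{\mathrm{ab}}\otimes\mathbb R\;\cong\;J/J^2,\qquad Z_{\mathcal I}=\operatorname{span}\{z(g,w):g\in G,\ w\in\mathcal I\}.\tag{7}$$

Under these standard isomorphisms $z(e,f)$ corresponds to $f-1$. The seminorm $\operatorname{Fill}$ is proportional to $\varepsilon$ and vanishes exactly on $Z_{\mathcal I}$.

**Corollary 2.**

*Proof.* By (F2), $\kappa=0$ if and only if $Z=Z_{\mathcal I}$. By (7), this holds if and only if $N^{\mathrm{ab}}$ is finite. Now apply Theorem 1. □

**Theorem 2.**

*Proof.* *Lower bounds.* In an admissible model $f\mapsto A_f$ factors through $\widehat G$, and it extends to an anti-homomorphism on $\mathbb R[N]$. By (4) and Lemma 1, $\|A_f-I\|\le C_f\varepsilon$ for each $f\in N$. If $w-1\in J^k$, then $w-1$ is a fixed linear combination of products $(f_1-1)\cdots(f_k-1)$. Hence $\|A_w-I\|\le C\varepsilon^k$.

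A prefix of $uuu\cdots$ has the form $w^jy$ with $|y|<|w|$, and $P_{w^jy}=P_yA_w^j$. Therefore

$$\nu(P_{w^jy})\le C\varepsilon+j\,\nu(A_w).\tag{8}$$

This gives $L(\varepsilon;u)\ge c\,\varepsilon^{-k}$ in both classes. Applied for every $k$, it also gives the first claim of (c).

*Depth one.* By (7), $k=1$ exactly when $\operatorname{Fill}(z(e,w))>0$. By (5) and Lemma 1, $\nu(A_w)\le\operatorname{Fill}(z(e,w))+C\varepsilon^2$, so (8) gives the lower bound in (a). Lemma 3 with $z=z(e,w)$ gives $\theta(w^j)=j\operatorname{Fill}(z(e,w))$. The upper bound follows as in Theorem 1(b).

*Inducing a model from $N$.* Let $\rho_t:N\to GL(\mathcal M)$ be anti-homomorphisms on a fixed Euclidean space, with $\rho_t(f)=I+O_f(t)$ as $t\to0$. On $\mathbb R^G\otimes\mathcal M$ define
$$A_x(\mathbf 1_g\otimes h)=\mathbf 1_{gx}\otimes\rho_t(s_{(g,x)})h.$$
Then for every $y\in F$,
$$A_y(\mathbf 1_g\otimes h)=\mathbf 1_{g\pi(y)}\otimes\rho_t\big(n(g)\,y\,n(g\pi(y))^{-1}\big)h.$$
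The identities in $\mathcal I$ hold exactly, $\|A_x^{\pm1}\|=1+O(t)$, and the relator defects are $O(t)$. So the model is admissible for $t=c\varepsilon$, with $c$ and $\varepsilon$ small. It is isometric if $\rho_t$ is. With $h_0=\mathbf 1_e\otimes h$ we have $\operatorname{err}(w^j)=\|\rho_t(w)^jh-h\|$.

*Finite depth, class lin.* Take $\mathcal M=\mathbb R[N]/J^{k+1}$. It is finite-dimensional, because $J^i/J^{i+1}$ is a quotient of $(J/J^2)^{\otimes i}$. Choose an inner product, and let $\mathcal M_i$ be the orthogonal complement of the image of $J^{i+1}$ in the image of $J^i$, for $0\le i\le k$. Let $\Delta_t$ act as $t^i$ on $\mathcal M_i$. Let $\rho(f)$ be right multiplication by $f$, and put $\rho_t(f)=\Delta_t\rho(f)\Delta_t^{-1}$.

Since $\rho(f)-I$ maps $\mathcal M_i$ into $\bigoplus_{i'>i}\mathcal M_{i'}$, we have $\rho_t(f)=I+O_f(t)$. The operator $Q=\rho(w)-I$ is nonzero because $w-1\notin J^{k+1}$. It maps $\mathcal M_0$ into $\mathcal M_k$ and kills every other summand. Thus $Q^2=0$ and
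$$\rho_t(w)^j=(I+t^kQ)^j=I+jt^kQ.$$
For a fixed unit vector $h$ with $Qh\ne0$, the error reaches $\delta$ at some $j=O(\varepsilon^{-k})$.

*Finite depth, class iso, $N$ free.* Let $f_1,\dots,f_d$ be a free basis of $N$. The Magnus expansion $f_i\mapsto1+\xi_i$ identifies $\mathbb R[N]/J^l$, for every $l$, with the algebra of noncommutative polynomials in the $\xi_i$ modulo terms of degree at least $l$. The same holds for $f_i\mapsto\exp\xi_i$, which differs from it by an invertible change of variables. Under the latter map, $w$ becomes $1+\Phi(\xi)$ plus terms of higher degree, where $\Phi\ne0$ is homogeneous of degree $k$.

Choose a monomial $\xi_{i_1}\cdots\xi_{i_k}$ with nonzero coefficient in $\Phi$. Substitute the $(k+1)\times(k+1)$ matrices $\xi_i=\sum_{l:\,i_l=i}E_{l,l+1}$, where the $E_{l,l+1}$ are matrix units. The $(1,k+1)$ entry of $\Phi$ is then that coefficient. So $\Phi$ does not vanish identically on complex matrices of this size. The skew-Hermitian matrices are a real form of the complex ones, so $\Phi(\Omega)\ne0$ for some skew-Hermitian $\Omega_1,\dots,\Omega_d$.

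Define a unitary representation by $\sigma_t(f_i)=\exp(t\Omega_i)$, and put $\rho_t(f)=\sigma_t(f)^{-1}$. Since $\sigma_t(w)=I+t^k\Phi(\Omega)+O(t^{k+1})$, the unitary $\rho_t(w)$ has an eigenvalue whose argument has size $\Theta(t^k)$. Take $h$ to be a corresponding unit eigenvector. The error reaches $\delta$ at some $j=O(\varepsilon^{-k})$. This completes (b).

*Infinite depth, fixed width.* We use Krull's theorem: if $\mathfrak m$ is an ideal of a commutative Noetherian ring, every element of $\bigcap_l\mathfrak m^l$ is annihilated by $1+a$ for some $a\in\mathfrak m$ (Atiyah & Macdonald, 1969, Theorem 10.17).

Take the real polynomial ring in the entries of $H\times H$ matrices $B_\alpha,B'_\alpha$. Divide by the equations saying that $B'_\alpha=B_\alpha^{-1}$ and that $s_\alpha\mapsto B_\alpha$ defines an anti-homomorphism of $N$. The quotient is Noetherian. Let $\mathfrak m$ be the kernel of evaluation at $B_\alpha=B'_\alpha=I$.

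The matrix of each $f-1$ has entries in $\mathfrak m$. If $k=\infty$, the matrix of $w-1$ therefore has entries in $\bigcap_l\mathfrak m^l$, and each entry is annihilated by some $1+a$. At an admissible model of width $H$ these finitely many elements $a$ take values $O_H(\varepsilon)$, by Lemma 1. So $A_w=I$ for small $\varepsilon$, and (8) keeps the error below $\delta$ at every length. □

**The $S_4$ example.** Here $\widehat G=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. The kernel $N$ meets every conjugate of a factor trivially, so it is free by Kurosh's subgroup theorem. The loops of $v$ and $u_1$ are simple hexagons. The first uses $a$-edges and no $c$-edge, and the second uses $c$-edges and no $a$-edge, so they are linearly independent modulo the bigons.

By (7), the Magnus expansions of $v$ and $u_1$ therefore have independent linear terms $\xi$ and $\xi'$. By induction, $u_k-1$ has no terms of degree below $k$, and its term of degree $k$ is $(\operatorname{ad}\xi)^{k-1}\xi'$. This is nonzero, because $\xi^{k-1}\xi'$ has coefficient $1$ in it. So $u_k$ has depth $k$. In particular it is a nontrivial element of a free group, and has infinite order.

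## D PROOF FOR RANDOM WORDS

**Balance.** We first show that $\kappa_p=0$, that is, $z_p\in Z_{\mathcal I}$, exactly when $p$ is balanced. Summing a flow over $g$ sends $z_p$ to $p$, and sends $z(g,w)$ to the letter-count vector of $w$. This proves one direction. Conversely, the value of $\sum_gz(g,w)$ on any edge labelled $x$ is the signed count of $x$ in $w$. So a linear combination of count vectors that gives $p$ lifts to a combination of loops that gives $z_p$.

If $N^{\mathrm{ab}}$ is finite, then $Z=Z_{\mathcal I}$ and every $p$ is balanced. The three cases of Theorem 3 are therefore exclusive and exhaustive.

Write $g_t=\pi(x_1\cdots x_t)$, $\alpha_t=(g_{t-1},x_t)$ and $P_t=P_{x_1\cdots x_t}$. For an admissible model put $\bar X=X(z_p)$. By Lemma 1, $\|\bar X\|\le\kappa_p\varepsilon+C\varepsilon^2$.

**Lemma 4** (averaging). *If $1\le T\le\varepsilon^{-2}$ and $T\|\bar X\|\le2$, then*
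$$\mathbb E\max_{t\le T}\big\|P_th_0-\exp(t\bar X)h_0\big\|^2\le C\varepsilon^2T.$$

*Proof.* The chain $(g_t)$ is irreducible with uniform stationary law, and the function $g\mapsto\sum_xp_xX_{(g,x)}-\bar X$ has mean zero. Hence the Poisson equation
$$Y_g-\sum_xp_xY_{gx}=\sum_xp_xX_{(g,x)}-\bar X$$
has a solution in which each $Y_g$ is a fixed linear combination of the $X_\alpha$. Put

$$M_{(g,x)}=X_{(g,x)}+Y_{gx}-Y_g-\bar X.\tag{9}$$

Then $\|Y_g\|,\|M_\alpha\|\le C\varepsilon$, and $\sum_xp_xM_{(g,x)}=0$ for every $g$. Expanding the exponentials gives
$$\exp(Y_{gx})\,B_{(g,x)}\exp(-Y_g)=\exp(\bar X)+M_{(g,x)}+O(\varepsilon^2).$$

Let $v_t=\exp(-t\bar X)\exp(Y_{g_t})P_th_0$. The operators $\exp(\pm t\bar X)$ are uniformly bounded for $t\le T$, so
$$v_t-v_{t-1}=m_t+a_t,\qquad m_t=\exp(-t\bar X)\,M_{\alpha_t}\exp((t-1)\bar X)\,v_{t-1}.$$
Here $m_t$ has conditional mean zero given the past, $\|m_t\|\le C\varepsilon\|v_{t-1}\|$ and $\|a_t\|\le C\varepsilon^2\|v_{t-1}\|$. It follows that $\mathbb E\|v_t\|^2\le(1+C\varepsilon^2)\,\mathbb E\|v_{t-1}\|^2$, and hence $\mathbb E\|v_t\|^2\le C$ for $t\le T$.

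Doob's $L^2$ inequality and orthogonality of martingale differences now give
$$\mathbb E\max_{t\le T}\|v_t-v_0\|^2\le8\sum_{t\le T}\mathbb E\|m_t\|^2+2T\sum_{t\le T}\mathbb E\|a_t\|^2\le C(\varepsilon^2T+\varepsilon^4T^2)\le C'\varepsilon^2T.$$
Finally, $\|P_th_0-\exp(t\bar X)h_0\|\le C(\|v_t-v_0\|+\varepsilon)$. □

**Theorem 3.**

*Proof.* Case (c) is Corollary 2.

*Lower bound in (a).* Take $T=\lfloor\varphi/(\kappa_p\varepsilon)-K\varepsilon^{-1/2}\rfloor$ for a constant $K\ge1$. Then $T\|\bar X\|\le\varphi-K\kappa_p\varepsilon^{1/2}+C\varepsilon$. In the class lin, $\|\exp(t\bar X)-I\|\le\exp(t\|\bar X\|)-1$. In the class iso, $\bar X$ is skew-symmetric and the bound is $2\sin(t\|\bar X\|/2)$. In both cases, for small $\varepsilon$ and all $t\le T$,
$$\|\exp(t\bar X)-I\|\le\delta-cK\varepsilon^{1/2},$$
with $c$ independent of $K$. By Lemma 4 and Markov's inequality, the error reaches $\delta$ by time $T$ with probability at most $C/K^2$. This is below $\frac12$ for large $K$.

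*Lower bound in (b).* Now $\|\bar X\|\le C\varepsilon^2$. For $T=\lfloor c\varepsilon^{-2}\rfloor$ with $c$ small, $\|\exp(t\bar X)-I\|\le\delta/2$ for all $t\le T$. Lemma 4 bounds the probability of reaching error $\delta$ by $4Cc/\delta^2<\frac12$.

*Upper bounds.* We use the models of Lemma 3. Since the tolerances are proportional to $\varepsilon$, we may take $\theta=\varepsilon\theta^0$ with $\theta^0$ fixed. Applying the decomposition (9) to the scalars $\theta^0_\alpha$ gives fixed numbers $m^0_\alpha$ such that

$$\theta(x_1\cdots x_t)=t\,\theta(z_p)+\varepsilon\sum_{i\le t}m^0_{\alpha_i}+O(\varepsilon),\tag{10}$$

and the sum is a martingale with bounded increments. In the isometric model the phase moves in steps of size $O(\varepsilon)$. So the error is at least $\delta$ at the first time that the absolute value of the phase reaches $\varphi$.

In case (a), choose $z=z_p$ in Lemma 3, so that $\theta(z_p)=\kappa_p\varepsilon$. Take $T=\lceil\varphi/(\kappa_p\varepsilon)+K\varepsilon^{-1/2}\rceil$. The martingale term in (10) has variance $O(\varepsilon)$. For large $K$ and small $\varepsilon$, Chebyshev's inequality gives $\beta\,\theta(x_1\cdots x_T)\ge\varphi$ with probability at least $\frac12$. This proves the upper bound in both classes.

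In case (b), choose as $z$ a simple directed cycle $\gamma$ with $\operatorname{Fill}(\gamma)>0$, which exists by (7) and (F2). Then $|\theta(z_p)|\le\operatorname{Fill}(z_p)=0$. Summing the scalar form of (9) around $\gamma$ gives $\sum_{\alpha\in\gamma}m^0_\alpha=\theta^0(\gamma)>0$. Since $p$ has full support,
$$\sigma^2:=\sum_\alpha z_p(\alpha)(m^0_\alpha)^2>0.$$
By the ergodic theorem for finite irreducible chains, the average conditional variance of the increments tends almost surely to $\sigma^2$. The central limit theorem for martingales with bounded increments (Hall & Heyde, 1980, Corollary 3.1) then shows that $T^{-1/2}\sum_{i\le T}m^0_{\alpha_i}$ converges in law to a centred normal with variance $\sigma^2$.

Take $T=\lceil K\varepsilon^{-2}\rceil$. By (10), the phase at time $T$ converges in law, as $\varepsilon\to0$, to a centred normal with variance $K\sigma^2$. For large $K$ its absolute value exceeds $2\arcsin(\delta/2)$ with probability greater than $\frac12$. The isometric model belongs to both classes, so $L(\varepsilon;p)=O(\varepsilon^{-2})$ in both. □
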